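# The Minimax Regret of Bandits with Noisy Low-Rank Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose contexts lie in an unknown $r$-dimensional subspace of $\mathbb R^d$ and are observed only through noise of level $\sigma$ per coordinate. Assigning treatments to units on the basis of their pre-treatment outcomes is a problem of this type. Agarwal, Harris, Whitehouse and Wu (2023) treated it by principal component regression, assuming that every latent factor is strong, and asked for algorithms with better regret. For any fixed number of arms, we determine the minimax regret up to logarithmic factors. We assume nothing about the spectrum, and contexts may be chosen adaptively. Against the best arm for the true context, the rate is $\sqrt{rT}+\sigma T+\sigma d^{1/4}T^{3/4}$, and it is attained in polynomial time. Against the best linear policy, under Gaussian noise, the linear term disappears and the rate is $\sqrt{rT}+\sigma\min\{d^{1/4}T^{3/4},\sqrt{dT}\}$.

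## 1 Introduction

A firm choosing an intervention for a store or a customer often has a long record of that unit's past outcomes. Each entry of the record is noisy, but a few latent traits explain both the record and the unit's response to treatment. When units arrive in sequence, the firm faces a contextual bandit in which it never sees the context.

The standard tool for such data is principal component regression (PCR): estimate the latent subspace, project onto it, and regress. Agarwal et al. (2023) extended PCR to adaptively collected data and used it to build a no-regret assignment rule. Their confidence bounds grow with the condition number of the matrix of true contexts, and require its smallest nonzero singular value to dominate the noise. Such conditions are hard to justify in a sequential problem, where a trait may be rare or may first appear late. They left open the design of algorithms with better regret for this bandit.

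We settle that question, for any fixed number of arms, by finding the minimax regret. No spectral condition is needed. In fact, regret can be sublinear even when neither the subspace nor the reward parameters can be estimated.

### 1.1 The Bandit with Noisy Contexts

*Competing with the True Context:* The first benchmark picks the best arm for the true context in every round. There are three obstacles to competing with it.

1. A direction too weak to estimate may still affect the rewards.
2. Actions depend on the observation noise, so the data collected for any one arm are subject to selection.
3. Estimates of the latent factors change as data arrive, whereas a regression needs one coordinate system for all rounds.

Our algorithm, *Hollow Gram Regression* (HGR), uses only the inner products between distinct observations. From these it assigns each context $O(r\log T)$ features, which are never revised. We show that a single linear map decodes all of these features with small error in operator norm. This yields regret $O(\sqrt{rT}\log T+\sigma T+\sigma d^{1/4}T^{3/4})$.

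*Competing with the Best Linear Policy:* Even a learner who knows every parameter can be forced to pay $\sigma T$. We therefore also compare with the best linear policy that acts on the noisy context. Under Gaussian noise we obtain regret $\tilde O(\sqrt{rT}+\sigma\min\{d^{1/4}T^{3/4},\sqrt{dT}\})$. The main step shows that any policy can be replaced by one that ignores a block of coordinates, at a cost *quadratic* in the signal carried by that block.

*Lower Bounds:* Every term in both bounds is necessary, even when contexts are chosen before play.

### 1.2 Related Literature

*Panel Data and PCR:* Agarwal et al. (2021) analyze PCR with noisy covariates offline, and Agarwal et al. (2023), the closest work to ours, do so under adaptive sampling. Farias et al. (2022) study a bandit with a constant treatment effect, in which the latent factors are a nuisance common to both arms. They recover the factors up to rotation with operator-norm error proportional to the norm of the noise matrix, free of any condition number, and carry this error through a regression. We also measure feature error in operator norm. In our problem the factors determine the best arm, and an error as large as the norm of the noise matrix is too large to give the optimal rate.

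*Bandits with Noisy Features:* Lale et al. (2019) exploit a hidden subspace for stochastic features, with bounds that depend on the weakest factor. Kim et al. (2023) compete with the Bayes policy when the latent features are Gaussian. Guo et al. (2024) assume that the noise does not change the best action. Generic methods apply without such assumptions, but pay for the ambient dimension. Treating the noise as misspecification gives $\tilde O(\sqrt{dT}+\sigma T)$ against the true context (Foster and Rakhlin, 2020). Exponential weights gives $\tilde O(\sqrt{dT})$ against linear policies (Beygelzimer et al., 2011).

*Spectral Methods:* Deleting the diagonal of a Gram matrix is a known device in clustering (Abbe et al., 2022; Ndaoud, 2022). The threshold $\sigma(d/T)^{1/4}$ appears in Ndaoud's work, as does the idea of proving a lower bound by revealing labels. Our rule for growing an orthonormal frame, and the orthogonality argument in Lemma 4.5, come from online PCA (Boutsidis et al., 2015; Karnin and Liberty, 2015). Karnin and Liberty's dimension bound is linear in the ratio of the top eigenvalue to the threshold. We prove a logarithmic bound using leverage scores taken in reverse order, a device also used by Braverman et al. (2020).

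## 2 Model

There are $K\ge2$ arms with unknown parameters $\theta_a\in\mathbb R^d$, $\|\theta_a\|\le1$, and an unknown subspace $S\subseteq\mathbb R^d$ of dimension at most $r\le d$. These are fixed before play.

In round $t=1,\dots,T$, an adversary chooses $x_t\in S$ with $\|x_t\|\le1$, possibly using the entire past. Let $\mathcal F_t$ be generated by the past and $x_t$. The learner observes

$$z_t=x_t+\epsilon_t,\qquad \mathbb E\big[e^{\langle v,\epsilon_t\rangle}\mid\mathcal F_t\big]\le e^{\sigma^2\|v\|^2/2}\quad\text{for all }v.$$

The law of the noise is unknown and may change over time. The learner then chooses $a_t$ and observes

$$y_t=f_{t,a_t}+\xi_t,\qquad f_{t,a}\triangleq\langle\theta_a,x_t\rangle,$$

where $\xi_t$ is $1$-sub-Gaussian given $(\mathcal F_t,z_t,a_t)$.

The learner knows $K,d,r,T$ and $\sigma\in(0,1]$, and we assume $T\ge\max\{r^2,3\}$. Matrix norms are operator norms. The letters $c,C$ denote positive absolute constants, and $g$ denotes a standard Gaussian vector.

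### 2.1 Two Notions of Regret

Regret against the true context is

$$R(T)\triangleq\mathbb E\sum_{t=1}^T\Big(\max_a f_{t,a}-f_{t,a_t}\Big).$$

We call the noise *Gaussian* if $\epsilon_t\sim\mathcal N(0,\sigma^2I)$ given $\mathcal F_t$. A *policy* is a measurable map $\pi$ from observations to distributions over arms. Under Gaussian noise its value at context $x$ is

$$V(\pi,x)\triangleq\mathbb E\sum_a\pi_a(x+\sigma g)\langle\theta_a,x\rangle.$$

A *linear policy* plays $\arg\max_a(\langle\omega_a,z\rangle+c_a)$ for arbitrary $\omega_a\in\mathbb R^d$ and $c_a\in\mathbb R$, with ties going to the smallest index. This class includes the rule that plugs in the true parameters, and the Bayes rule for every Gaussian prior on $x$. Define

$$R^{\rm lin}(T)\triangleq\mathbb E\Big[\sup_{\pi\text{ linear}}\sum_{t=1}^T V(\pi,x_t)-\sum_{t=1}^T f_{t,a_t}\Big].$$

Note that $R^{\rm lin}(T)\le R(T)\le2T$.

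### 2.2 Results

**Theorem 2.1 (Informal).** *Fix $K$. Up to a factor $\log T$ on the term $\sqrt{rT}$, the minimax value of $R(T)$ is of order*

$$\min\big\{T,\ \sqrt{rT}+\sigma T+\sigma d^{1/4}T^{3/4}\big\}.$$

*For Gaussian noise with $\sigma\le r^{-1/2}$, the minimax value of $R^{\rm lin}(T)$ is, up to a factor $\log^2T$, of order*

$$\min\big\{T,\ \sqrt{rT}+\sigma\min\{d^{1/4}T^{3/4},\sqrt{dT}\}\big\}.$$

In panel data, signal and noise are usually comparable entry by entry, which in our normalization means $\sigma=d^{-1/2}$. The first rate is then $\sqrt{rT}+T/\sqrt d$. This is of order $\sqrt{rT}$ once $d\ge T/r$, whereas the generic bound $\sqrt{dT}+T/\sqrt d$ is never below $T^{3/4}$. The second rate is $\sqrt{rT}$ for *every* $d$, the same as if the subspace were known.

## 3 Hollow Gram Regression

In each round HGR takes three steps:

1. It represents $z_t$ through its inner products with earlier observations.
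2. It reduces this representation to a short feature vector.
3. It predicts each arm's reward and samples an arm.

For a sufficiently large absolute constant $C_0$, set

$$\lambda\triangleq C_0\big(1+\sigma^2(T+\sqrt{dT})\big),\qquad p\triangleq\lceil18r\log(1+T)\rceil.$$

**The Hollow Gram Matrix:** Let $G_t\in\mathbb R^{t\times t}$ have entries $\langle z_i,z_j\rangle$ off the diagonal and zeros on it. Compute the Cholesky factorization

$$G_t+2\lambda I=\Psi_t\Psi_t^\top,$$

with $\Psi_t$ lower triangular. Each round appends one row to this factor. Call that row $\psi_t$, padded with zeros to lie in $\mathbb R^T$. Then $\|\psi_t\|^2=2\lambda$.

**Growing a Frame:** The following *frame rule* takes a threshold $\tau>0$ and a stream of symmetric matrices $M_t$. It maintains an orthonormal list $w_1,w_2,\dots$, initially empty. Let $Q$ project onto the orthogonal complement of the current list, and put $\Sigma_t=\sum_{s\le t}M_s$. At the end of round $t$, while $Q\Sigma_tQ$ has an eigenvalue above $\tau$, append a top unit eigenvector and update $Q$.

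We write $t_i$ for the round in which $w_i$ is appended, and $Q_t$ for the value of $Q$ at the *start* of round $t$. HGR runs this rule with $M_t=\psi_t\psi_t^\top$ and $\tau=14\lambda$. Its feature vector is

$$\phi_t\triangleq\big(\langle w_i,\psi_t\rangle\,\mathbf 1\{t_i<t\}\big)_{i\le p}\in\mathbb R^p,$$

where unused coordinates are zero. If the factorization fails or the list grows beyond $p$ vectors, HGR plays arbitrarily from then on.

**Regression and Sampling:** For each arm, use the forecaster of Vovk (2001) and Azoury and Warmuth (2001):

$$\hat y_{t,a}=\phi_t^\top\Big(I+\phi_t\phi_t^\top+\sum_{s<t:\,a_s=a}\phi_s\phi_s^\top\Big)^{-1}\sum_{s<t:\,a_s=a}y_s\phi_s .$$

Then sample $a_t$ by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), with probabilities

$$q_{t,a}=\frac1{\nu_t+\gamma(\max_b\hat y_{t,b}-\hat y_{t,a})},\qquad \gamma\triangleq\sqrt{\frac{T}{\lambda+r\log^2T}}.$$

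Here $\nu_t\in[1,K]$ makes the probabilities sum to one.

### 3.1 Discussion: Low Regret without Recovering the Subspace

The squared norm of the noise matrix is typically of order $\sigma^2(T+d)$. For large $d$, most of this comes from the diagonal entries $\|\epsilon_t\|^2$ of its Gram matrix. Deleting them leaves $\sigma^2(T+\sqrt{dT})$.

The gain is substantial. Take $K=2$, $r=1$, $\sigma=T^{-1/2}$ and $d=T^{5/2}$. HGR has regret $O(T^{7/8})$. Yet there are instances with these parameters on which no estimator has nonvanishing correlation with $\theta_1$ (Remark 6.2). An analysis that passes through parameter recovery therefore cannot reach the minimax rate.

## 4 Regret Analysis

**Theorem 4.1 (HGR Regret).** *HGR runs in polynomial time and satisfies*

$$R(T)\le CK\big(\sqrt{rT}\log T+\sigma T+\sigma d^{1/4}T^{3/4}\big).$$

### 4.1 Proof Architecture for Theorem 4.1

Let $P_S$ project onto $S$. Let $X_t$ and $U_t$ have rows $x_s^\top$ and $(P_Sz_s)^\top$ for $s\le t$. Define

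$$\mathcal C_t\triangleq\big\{\|G_t-U_tU_t^\top\|\le\lambda,\ \ \|U_t-X_t\|^2\le\lambda\big\}.$$

These events decrease with $t$, and $\mathcal C_t$ is determined before $a_t$ is drawn.

**Proposition 4.2 (Clean event).** $\mathbb P(\mathcal C_T)\ge1-3e^{-T}$.

This is proved in Appendix A. The next proposition, proved in Section 4.2, is the core of the analysis.

**Proposition 4.3 (Feature error).** *On $\mathcal C_n$, the factorization exists and the frame has at most $p$ vectors through round $n$. Moreover, there is $D\in\mathbb R^{p\times d}$ with $\|D\|\le1$ such that*

$$\|X_n-\Phi_nD\|\le5\sqrt\lambda,$$

*where $\Phi_n$ has rows $\phi_t^\top$, $t\le n$. The $i$th row of $D$ is determined in round $t_i$ and is the same for all $n\ge t_i$.*

Finally, we need the usual guarantee for inverse gap weighting. Appendix C gives a proof that allows unbounded predictions.

**Lemma 4.4 (Single-step regret).**

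$$\max_af_{t,a}-\sum_aq_{t,a}f_{t,a}\le\frac{K+1}\gamma+\frac\gamma2\sum_aq_{t,a}(\hat y_{t,a}-f_{t,a})^2.$$

**Proof of Theorem 4.1.** We may assume $\lambda\le T$, since otherwise the bound is trivial. Let $n$ be the number of rounds $t$ on which $\mathcal C_t$ holds. For $t\le n$, put $\tilde f_{t,a}=\langle D\theta_a,\phi_t\rangle$. By Proposition 4.3,

$$\sum_{t\le n}(\tilde f_{t,a_t}-f_{t,a_t})^2\le\sum_a\|(X_n-\Phi_nD)\theta_a\|^2\le25K\lambda.\tag{1}$$

Apply Lemma C.2 to each arm, with comparator $D\theta_a$, and sum:

$$\sum_{t\le n}\big[(\hat y_{t,a_t}-y_t)^2-(\tilde f_{t,a_t}-y_t)^2\big]\le K+\sum_{t\le n}y_t^2\ell_t.\tag{2}$$

Here $\ell_t=\phi_t^\top(I+\sum_{s\le t:\,a_s=a_t}\phi_s\phi_s^\top)^{-1}\phi_t$. Lemma C.1 gives $\sum_{t\le n}\ell_t\le Kp\log(1+2\lambda T)$.

The quantities $\mathbf 1\{t\le n\}$, $\hat y_{t,a_t}$, $\ell_t$ and $\tilde f_{t,a_t}$ are all determined before $\xi_t$ is drawn. For $\tilde f_{t,a_t}$ this follows from the last sentence of Proposition 4.3. Also, $y_t$ has conditional mean $f_{t,a_t}$ and conditional second moment at most $2$. Taking expectations in (2) and using (1),

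$$\mathbb E\sum_{t\le n}(\hat y_{t,a_t}-f_{t,a_t})^2\le CK(\lambda+r\log^2T).$$

Lemma 4.4 and Proposition 4.2 now give

$$R(T)\le6Te^{-T}+\frac{(K+1)T}\gamma+C\gamma K(\lambda+r\log^2T)\le CK\sqrt{T(\lambda+r\log^2T)}.$$

Substituting $\lambda$ proves the bound. Each round requires only inner products, a Cholesky update, eigenvector computations and linear solves, all of polynomial size. ∎

### 4.2 Bounding the Feature Error

We use two deterministic lemmas. The first bounds what the frame leaves out.

**Lemma 4.5.** *Run the frame rule for $n$ rounds on matrices $M_t\preceq\kappa I$, where $\kappa\ge0$. The eigenvalue $\mu_i$ that triggers $w_i$ lies in $(\tau,\tau+\kappa]$, and*

$$\sum_{t\le n}Q_tM_tQ_t\preceq(\tau+\kappa)I.$$

*Proof.* At the start of round $t$ we have $Q_t\Sigma_{t-1}Q_t\preceq\tau I$. Adding $M_t$ and restricting to a subspace gives $\mu_i\le\tau+\kappa$.

Write $M=\sum_{t\le n}Q_tM_tQ_t$. We have $Q_tw_i=w_i$ for $t\le t_i$ and $Q_tw_i=0$ afterwards. If $v$ is orthogonal to $w_1,\dots,w_i$, then $Q_tv=v$ for $t\le t_i$. Hence $w_i^\top Mv=w_i^\top\Sigma_{t_i}v=0$, because $w_i$ was chosen as an eigenvector. It follows that

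$$M=\sum_i\mu_iw_iw_i^\top+Q_{n+1}\Sigma_nQ_{n+1}.$$

These blocks are mutually orthogonal, and none has an eigenvalue above $\tau+\kappa$. ∎

The second lemma bounds the size of the frame. The frame vectors need not lie near the latent subspace, so their orthogonality alone is not enough.

**Lemma 4.6.** *Let $w_1,\dots,w_N$ be orthonormal. Let $0\preceq\Omega_i\preceq\beta TI$ be matrices whose ranges lie in one subspace $S'$ of dimension at most $r$. Suppose that, for each $i$,*

$$w_i^\top\Omega_iw_i\ge\alpha>0,\qquad v^\top\Omega_iv\le\beta\quad\text{for all unit }v\in\operatorname{span}\{w_i,\dots,w_N\}.$$

*Then $N\le(2\beta/\alpha)\,r\log(1+T)$.*

*Proof.* Work inside $S'$. Put $v_i=P_{S'}w_i$ and $\Gamma_i=I/T+\sum_{j\ge i}v_jv_j^\top$. The upper bounds on $\Omega_i$ give $\Omega_i^{1/2}\Gamma_i\Omega_i^{1/2}\preceq2\beta I$, which is equivalent to $\Omega_i\preceq2\beta\Gamma_i^{-1}$. Thus

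$$\alpha\le v_i^\top\Omega_iv_i\le2\beta\,v_i^\top\Gamma_i^{-1}v_i.$$

Sum over $i$ and apply Lemma C.1 in the order $v_N,\dots,v_1$. Since $\Gamma_1\preceq(1+1/T)I$, the log-determinant ratio is at most $r\log(1+T)$. ∎

**Proof of Proposition 4.3.** Drop the subscript $n$ and work in $\mathbb R^n$. On $\mathcal C_n$,

$$UU^\top+\lambda I\preceq G+2\lambda I\preceq UU^\top+3\lambda I.\tag{3}$$

So $\Psi$ exists and is invertible. Since $U$ has rank at most $r$, we also have $\|\Psi(I-P_{S'})\|\le\sqrt{3\lambda}$, where $S'$ is spanned by the top $\min\{r,n\}$ right singular vectors of $\Psi$.

*Size of the frame.* Lemma 4.5 with $\kappa=2\lambda$ gives $14\lambda<\mu_i\le16\lambda$. Put $\Omega_i=P_{S'}\Sigma_{t_i}P_{S'}\preceq2\lambda TI$. By the triangle inequality,

$$w_i^\top\Omega_iw_i\ge(\sqrt{14}-\sqrt3)^2\lambda\ge4\lambda,\qquad v^\top\Omega_iv\le(4+\sqrt3)^2\lambda\le36\lambda$$

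for every unit $v$ orthogonal to $w_1,\dots,w_{i-1}$. By Lemma 4.6 the frame has at most $p$ vectors.

*The decoder.* Let $J=\Psi^{-1}U$. By (3), $\|J\|\le1$. Let $D$ have rows $w_i^\top J$, padded with zero rows, so that $\|D\|\le1$. The $t$th row of $\Phi D$ is $\psi_t^\top(I-Q_t)J$, and that of $U$ is $\psi_t^\top J$. Lemma 4.5 therefore gives

$$\|U-\Phi D\|^2\le\Big\|\sum_tQ_t\psi_t\psi_t^\top Q_t\Big\|\le16\lambda.$$

Adding $\|X-U\|\le\sqrt\lambda$ proves the error bound.

Finally, $w_i$ is supported on the first $t_i$ coordinates. Since $\Psi$ is lower triangular, the first $t_i$ rows of $J$ form the matrix $\Psi_{t_i}^{-1}U_{t_i}$. Hence $w_i^\top J$ is determined in round $t_i$. ∎

## 5 Competing with the Best Linear Policy

**Theorem 5.1.** *Under Gaussian noise there is an algorithm with*

$$R^{\rm lin}(T)\le CK^2\log^2T\,\Big(\sqrt{rT}+\sigma\min\{d^{1/4}T^{3/4},\sqrt{dT}\}\Big).$$

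If $T\le d$ or $\sigma\le T^{-1/2}$, this follows from Theorem 4.1. If $K>T$ it is trivial. We therefore assume

$$d<T,\qquad\sigma>T^{-1/2},\qquad K\le T.\tag{4}$$

The algorithm grows a frame in $\mathbb R^d$ and runs exponential weights over policies that see only the frame coordinates. It is not computationally efficient.

The frame can miss signal of total energy about $\sigma^2\sqrt{dT}$ in any one direction. A loss linear in the missed signal would again give $\sigma d^{1/4}T^{3/4}$. We first show that the loss can be made quadratic.

### 5.1 The Cost of Discarding Coordinates

**Proposition 5.2.** *Let $\vartheta_1,\dots,\vartheta_K\in\mathbb R^n\times\mathbb R^m$ have norm at most one. For every policy $\pi$ on $\mathbb R^{n+m}$ there is a policy $\pi'$ on $\mathbb R^n$ such that, for all $x=(u,v)$,*

$$\mathbb E\sum_a\pi'_a(u+\sigma g)\langle\vartheta_a,x\rangle\ \ge\ \mathbb E\sum_a\pi_a(x+\sigma g)\langle\vartheta_a,x\rangle-\sqrt{2\log K}\,\frac{\|v\|^2}\sigma.\tag{5}$$

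The proof reveals $v$ gradually through Gaussian noise, as in stochastic localization (Eldan, 2013).

*Proof.* We first prove (5) on average over an arbitrary finitely supported prior on $x$, allowing $\pi'$ to depend on the prior.

Suppose we observe $u+\sigma g$, together with the process $Y_s=sv+\sigma B_s$, where $B$ is an independent Brownian motion. Let $\bar x_s$ and $H_s$ be the posterior mean and covariance of $x$ at time $s\in[0,1]$. The best policy on $\mathbb R^n$ earns $\mathbb E\max_a\langle\vartheta_a,\bar x_0\rangle$. The policy $\pi$ earns at most $\mathbb E\max_a\langle\vartheta_a,\bar x_1\rangle$.

To compare the two, smooth the maximum to

$$h(x)=\delta\log\sum_ae^{\langle\vartheta_a,x\rangle/\delta}.$$

This function is convex with bounded Hessian, and its gradient lies in the convex hull of the $\vartheta_a$.

The filtering equation (Liptser and Shiryaev, 2001) reads $d\bar x_s=\sigma^{-1}H_s^{xv}\,d\tilde B_s$. Here $H_s^{xv}$ is the posterior cross-covariance of $x$ and $v$, and $\tilde B$ is a Brownian motion in the observation filtration. Writing $\mathbb E_s$ for posterior expectation, Cauchy–Schwarz gives $H_s^{xv}(H_s^{xv})^\top\preceq\mathbb E_s[\|v\|^2]\,H_s$. By Itô's formula and the tower property,

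$$\frac d{ds}\mathbb E\,h(\bar x_s)\le\frac1{2\sigma^2}\,\mathbb E\Big[\|v\|^2\operatorname{tr}\big(\nabla^2h(\bar x_s)H_s\big)\Big].\tag{6}$$

For $s>0$, a sufficient statistic is $z=(u+\sigma g,\,Y_s/s)$. Given $x$, it is Gaussian with mean $x$ and covariance $N_s=\sigma^2\operatorname{diag}(I_n,I_m/s)$. Differentiating Bayes' formula shows that the map $z\mapsto\bar x_s$ has Jacobian $H_sN_s^{-1}$. Gaussian integration by parts, *conditionally on $x$*, then yields

$$\mathbb E\big[\operatorname{tr}(\nabla^2h(\bar x_s)H_s)\mid x\big]=\mathbb E\big[\langle z-x,\nabla h(\bar x_s)\rangle\mid x\big]\le\mathbb E\max_a\langle\vartheta_a,z-x\rangle\le\sigma\sqrt{\frac{2\log K}s}.$$

Substitute this into (6), integrate over $s\in(0,1]$, and let $\delta\downarrow0$. This proves (5) on average over the prior.

It remains to remove the prior. Policies on $\mathbb R^n$ form a convex, weak-\* compact subset of $L^\infty$. For each $x$, the left side of (5) is affine and weak-\* continuous in $\pi'$. For any finite set of points $x$, the minimax theorem (Sion, 1958) therefore gives one policy that satisfies (5) at all of them. The policies satisfying (5) at a given $x$ form a closed set, so compactness gives a policy that satisfies it everywhere. ∎

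### 5.2 The Algorithm

**The Frame:** Let $\Lambda\triangleq C_0(1+\sigma^2\sqrt{dT})\log T$. Run the frame rule in $\mathbb R^d$ with $M_t=z_tz_t^\top-\sigma^2I$ and $\tau=4\Lambda$. Let $W_n$ have the first $n$ frame vectors as columns.

**Proposition 5.3.** *Under (4), with probability at least $1-1/T$, the frame has at most $p$ vectors and*

$$\sum_{t\le T}Q_tx_tx_t^\top Q_t\preceq12\Lambda I.$$

We also need to discretize linear policies in dimension $m\triangleq\min\{2K,d\}$.

**Lemma 5.4.** *Under (4), there is a set $\mathcal R$ of deterministic policies on $\mathbb R^m$, with $\log|\mathcal R|\le CK^3\log T$, that has the following property. For every linear policy, some member of $\mathcal R$ disagrees with it with probability at most $C/T$ under each $\mathcal N(\zeta,\sigma^2I)$ with $\|\zeta\|\le2$.*

Both statements are proved in Appendix B.

**The Experts:** Put $\eta=T^{-2}$. An expert is a triple $(\rho,\vartheta,A)$ in which

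- $\rho\in\mathcal R$;
- each of $\vartheta_1,\dots,\vartheta_K$ belongs to an $\eta$-net of the unit ball of $\mathbb R^m$;
- $A$ belongs to an $\eta^2$-net of $\{A\in\mathbb R^{p\times m}:\|A\|\le1-\eta\}$.

The number $N_{\rm ex}$ of experts satisfies $\log N_{\rm ex}\le C(pK+K^3)\log T$.

Suppose the frame has $n\le p$ vectors at the start of round $t$. Let $A_n$ consist of the first $n$ rows of $A$, and put

$$\Gamma_n=I-A_n^\top A_n,\qquad L_n(u,v)=A_n^\top u+\Gamma_n^{1/2}v.$$

The map $L_n:\mathbb R^{n+m}\to\mathbb R^m$ has orthonormal rows. Apply Proposition 5.2 to the policy $\rho\circ L_n$ and the reward vectors $L_n^\top\vartheta_a$, obtaining $\pi'$. The expert recommends $\pi'(W_n^\top z_t)$. If $n>p$, it recommends the uniform distribution.

**Aggregation:** Run Exp4.P (Lemma C.3) over these experts, with rewards clipped to $[-Y,Y]$ for $Y=1+\sqrt{6\log T}$ and then rescaled to $[0,1]$.

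### 5.3 Proof of Theorem 5.1

Let $V_t(e)$ be the mean reward of expert $e$ in round $t$, given $\mathcal F_t$.

*The learner is close to the best expert.* Clipping changes each conditional mean reward by $O(1/T)$. By Azuma's inequality and a union bound, with probability $1-1/T$ the cumulative clipped reward of every expert is within $CY\sqrt{T\log(N_{\rm ex}T)}$ of $\sum_tV_t(e)$. Lemma C.3 with $\delta=1/T$ then gives

$$\mathbb E\Big[\max_e\sum_tV_t(e)-\sum_tf_{t,a_t}\Big]\le CY\sqrt{KT\log(N_{\rm ex}T)}\le CK^2\sqrt{rT}\log^2T.\tag{7}$$

*Some expert is close to each linear policy.* Fix a sample path on which the conclusions of Proposition 5.3 hold, and fix a linear policy $\pi$. Choose $O\in\mathbb R^{d\times m}$ with orthonormal columns whose span contains all the $\theta_a$ and all the slopes of $\pi$. Then $\pi(z)=\rho^\circ(O^\top z)$ for a linear policy $\rho^\circ$. Let $A^\circ\in\mathbb R^{p\times m}$ have rows $w_i^\top O$, padded with zeros. Select the expert $e$ for which $\rho$ approximates $\rho^\circ$ as in Lemma 5.4 and

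$$\|\vartheta_a-O^\top\theta_a\|\le\eta,\qquad\|A-(1-\eta)A^\circ\|\le\eta^2.$$

In round $t$, with $n$ the current frame size, set

$$u_t=W_n^\top x_t,\qquad b_t=O^\top Q_tx_t,\qquad v_t=\Gamma_n^{-1/2}b_t,\qquad\zeta_t=L_n(u_t,v_t).$$

Since $O^\top x_t=(A_n^\circ)^\top u_t+b_t$, we have $\|\zeta_t-O^\top x_t\|\le2\eta$.

Evaluate (5) at $(u_t,v_t)$. Given $\mathcal F_t$, the expert's input $W_n^\top z_t$ has law $\mathcal N(u_t,\sigma^2I)$, so the left side is within $C\eta$ of $V_t(e)$. The first term on the right is $\mathbb E\langle\vartheta_{\rho(\zeta_t+\sigma g)},\zeta_t\rangle$. This is within $C/T$ of $V(\pi,x_t)$, by Lemma 5.4 and because moving the Gaussian mean by $2\eta$ changes its law by at most $\eta/\sigma\le1/T$ in total variation. Hence

$$V(\pi,x_t)-V_t(e)\le\sqrt{2\log K}\,\frac{\|v_t\|^2}\sigma+\frac CT.\tag{8}$$

To sum (8), note that $I-(A_n^\circ)^\top A_n^\circ=O^\top Q_tO$. Since $\eta\le1/9$,

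$$\Gamma_n\succeq(1-\eta)^2O^\top Q_tO+(2\eta-3\eta^2)I\succeq\tfrac12\big(O^\top Q_tO+\eta I\big).$$

For $s\ge t$ we have $Q_s=Q_tQ_s$, so Proposition 5.3 implies $\sum_{s\ge t}b_sb_s^\top\preceq12\Lambda\,O^\top Q_tO$. Combining these two inequalities and applying Lemma C.1 backwards in time,

$$\sum_t\|v_t\|^2\le24\Lambda\sum_tb_t^\top\Big(12\Lambda\eta I+\sum_{s\ge t}b_sb_s^\top\Big)^{-1}b_t\le24\Lambda m\log(1+1/\eta).$$

Because $1/\sigma\le\sqrt T$, the sum of (8) over $t$ is at most

$$CK\sqrt{\log K}\,\big(\sqrt T+\sigma\sqrt{dT}\big)\log^2T.$$

This holds for every linear $\pi$. The paths excluded by Proposition 5.3 contribute at most $2$ in expectation. Adding (7) completes the proof. ∎

## 6 Lower Bounds

**Theorem 6.1.** *For every algorithm and every $K\ge2$, there is an instance on which*

$$R(T)\ge c\min\big\{T,\ \sqrt{rT}+\sigma T+\sigma d^{1/4}T^{3/4}\big\}.$$

*If $\sigma\le r^{-1/2}$, there is also an instance on which*

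$$R^{\rm lin}(T)\ge c\min\big\{T,\ \sqrt{rT}+\sigma\min\{d^{1/4}T^{3/4},\sqrt{dT}\}\big\}.$$

*In these instances both noises are Gaussian and the contexts are drawn before play.*

*Proof.* It suffices to prove each term separately, on average over a random instance. Every arm other than the first has parameter $-\theta_1$. An action is then a sign, and whichever action is taken, the reward reveals $\langle\theta_1,x_t\rangle$ plus standard Gaussian noise. Write $F(u)=\mathbb P(|\mathcal N(0,1)|\le u)$. We use

$$F(u)\ge\tfrac23\min\{u,1\},\qquad F(1/2)<0.4,\qquad F(1)<0.7.$$

**The term $\sqrt{rT}$.** Let the contexts cycle through $e_1,\dots,e_r$. Let $\theta_1$ have independent entries $\pm\Delta$ on these coordinates and zeros elsewhere, with $\Delta=\frac12\sqrt{r/T}$. Its norm is at most one because $T\ge r^2$.

In each round the learner has at most $T/r$ observations of the relevant entry, so it earns at most $\Delta F(1/2)$. The best arm earns $\Delta$. The linear policy $\operatorname{sign}\langle\theta_1,z\rangle$ earns $\Delta F(1/(\sigma\sqrt r))$, which is at least $2\Delta/3$ when $\sigma\le r^{-1/2}$.

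For the other terms, draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and draw independent uniform signs $b_t$. For a level $s\le1$, set

$$\theta_1=v,\qquad x_t=s\,b_tv.$$

The policy $\operatorname{sign}\langle v,z\rangle$ earns $sF(s/\sigma)$ per round. In round $t$ the learner earns at most $s\,{\rm TV}_t$, where ${\rm TV}_t$ is the total variation distance between the laws of its data given $b_t=1$ and given $b_t=-1$. Put $c_1=1/6$.

**The term $\sigma T$.** Take $s=\sigma$. Even a learner who knows $v$ earns at most $\sigma F(1)$ per round, while the best arm earns $\sigma$. When $T>d$, this also gives the term $\sigma d^{1/4}T^{3/4}$ for $R(T)$.

**The term $\sigma d^{1/4}T^{3/4}$, for $T\le d$.** Take $s=\min\{1,c_1\sigma(d/T)^{1/4}\}$, so that $s/\sigma\ge c_1$. Reveal $b_1,\dots,b_{t-1}$ to the learner. For $t=1$ we have ${\rm TV}_1=0$ by symmetry. For $t>1$, a sufficient statistic is the pair

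$$\Big(\frac{\sum_{j<t}b_jz_j}{\sigma\sqrt{t-1}},\ \frac{z_t}\sigma\Big).$$

Given $b_t=b$, its $d$ coordinate pairs are independent copies of $(Z,Z')=(\alpha\varsigma+g_1,\ b\beta\varsigma+g_2)$. Here $\varsigma$ is a uniform sign, $g_1,g_2$ are standard normal, $\beta=s/(\sigma\sqrt d)$ and $\alpha=\beta\sqrt{t-1}$.

The marginals of $Z$ and $Z'$ do not depend on $b$. Relative to their product, the pair has density $1+b\tanh(\alpha Z)\tanh(\beta Z')$. Moreover,

$$\mathbb E\tanh^2(\alpha Z)=e^{-\alpha^2/2}\,\mathbb E[\sinh(\alpha g_1)\tanh(\alpha g_1)]\le e^{-\alpha^2/2}\,\mathbb E[\alpha g_1\sinh(\alpha g_1)]=\alpha^2,$$

and likewise for $Z'$. So both laws have $\chi^2$-divergence at most $(1+\alpha^2\beta^2)^d-1\le e^{c_1^4}-1$ from a common product law. Thus ${\rm TV}_t\le2c_1^2$, and

$$R(T)\ge R^{\rm lin}(T)\ge Ts\big(\tfrac23c_1-2c_1^2\big)=Ts/18.$$

**The term $\sigma\sqrt{dT}$, for $T>d$.** Take $\varrho=c_1(d/T)^{1/4}$ and $s=\sigma\varrho$. The signs now stay hidden. Given $v$, the past observations $(z_j/\sigma,\ sb_j+\xi_j)$ are independent draws from $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, where $\mu=(\varrho v,s)$ and $\|\mu\|^2\le2\varrho^2$.

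The Kullback–Leibler divergence of this mixture from $\mathcal N(0,I)$ is at most $\log(1+\chi^2)=\log\cosh\|\mu\|^2\le2\varrho^4$. Let $\bar v$ be the posterior mean of $v$ given the past. The coordinates of $v$ are independent, so Pinsker's inequality gives

$$\tfrac d2\,\mathbb E\|\bar v\|^2\le\sum_iI(v_i;\text{past})\le I(v;\text{past})\le2T\varrho^4=2c_1^4d.\tag{9}$$

Given the past, let $h_\pm$ be the densities of $z_t/\sigma$ under $b_t=\pm1$, relative to $\mathcal N(0,I)$. For independent posterior draws $v',v''$,

$$\tfrac14\|h_+-h_-\|_{L^2}^2=\mathbb E\sinh\big(\varrho^2\langle v',v''\rangle\big)\le\varrho^2\|\bar v\|^2+\varrho^6.$$

By (9), ${\rm TV}_t\le\varrho\sqrt{5c_1^4}\le\varrho/3$. Therefore

$$R^{\rm lin}(T)\ge Ts\varrho/3=c_1^2\sigma\sqrt{dT}/3.\qquad∎$$

**Remark 6.2.** Take $s=1$ in this family and reveal the signs. Each round then carries at most $1/(2\sigma^2)$ nats about $v$, so the first two inequalities of (9) give $\mathbb E\|\bar v\|^2\le T/(\sigma^2d)$. For the parameters of Section 3.1 this is $T^{-1/2}$.

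## 7 Limitations and Open Directions

*Many Arms:* Our bounds match in $T,r,d$ and $\sigma$ up to logarithmic factors, but differ by powers of $K$. We have not determined the minimax dependence on the number of arms.

*Computation:* HGR is efficient, but the algorithm of Section 5 is not. It maintains a very large set of experts, and Proposition 5.2 supplies their policies through a compactness argument. Whether the rate of Theorem 5.1 can be attained in polynomial time remains open.

*The Noise Model:* Theorem 4.1 needs only a bound on the noise level. Theorem 5.1 uses isotropic Gaussian noise of known variance, both to debias the covariance and to integrate by parts. We have shown its term $\sqrt{rT}$ to be necessary only when $\sigma\le r^{-1/2}$.

## A Proof of Proposition 4.2

Suppose $M\in\mathbb R^{T\times k}$ has rows that are each $s$-sub-Gaussian given the past. For fixed unit vectors $a,b$, the sum $a^\top Mb$ is $s$-sub-Gaussian. A union bound over $1/4$-nets of sizes $9^T$ and $9^k$ gives

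$$\mathbb P\big(\|M\|>6s\sqrt{T+k}\big)\le e^{-T}.\tag{10}$$

Let $E^\perp_t$ have rows $((I-P_S)\epsilon_j)^\top$ for $j\le t$. Apply (10) to $U_T-X_T$, written in an orthonormal basis of $S$, and to $E_T^\perp$. Since $r\le T$, with probability at least $1-2e^{-T}$,

$$\|U_T-X_T\|\le6\sigma\sqrt{2T},\qquad\|E_T^\perp\|\le\kappa\triangleq6\sigma\sqrt{T+d}.$$

Let $L$ be the strictly lower triangular part of $E_T^\perp(E_T^\perp)^\top$. Its $t$th row is $E^\perp_{t-1}\epsilon_t$, padded with zeros. Multiply this row by the predictable indicator $\mathbf 1\{\|E^\perp_{t-1}\|\le\kappa\}$. The resulting rows are conditionally $\sigma\kappa$-sub-Gaussian, and they equal the rows of $L$ on the event above. By (10), outside a further event of probability $e^{-T}$,

$$\|L\|\le6\sigma\kappa\sqrt{2T}\le C\sigma^2(T+\sqrt{dT}).$$

Finally,

$$G_T-U_TU_T^\top=L+L^\top-\operatorname{diag}\big(\|P_Sz_t\|^2\big),$$

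and $\|P_Sz_t\|^2\le2+2\|U_T-X_T\|^2$. Both conditions in $\mathcal C_T$ follow when $C_0$ is large enough. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 5.3

With probability at least $1-1/(3T)$, every $t$ satisfies $\|z_t\|^2\le2+C\sigma^2(d+\log T)$. Work on this event. By (4), it gives $M_t\preceq\Lambda I$.

Let $P_1,P_2,\dots$ be any predictable sequence of orthogonal projections, and put $\Omega_t=\sum_{s\le t}P_sx_sx_s^\top P_s$. We claim that, outside an event of probability $1/(3T)$, for all $t$,

$$\tfrac12\Omega_t-\Lambda I\preceq\sum_{s\le t}P_sM_sP_s\preceq\tfrac32\Omega_t+\Lambda I.\tag{11}$$

Fix a unit vector $v$, and put $\alpha_s=\langle P_sv,x_s\rangle$ and $\beta_s=\|P_sv\|\le1$. There are conditionally standard normal variables $g_s$ such that

$$v^\top\Big(\sum_{s\le t}P_sM_sP_s-\Omega_t\Big)v=2\sigma\sum_{s\le t}\alpha_s\beta_sg_s+\sigma^2\sum_{s\le t}\beta_s^2(g_s^2-1).$$

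Apply the maximal inequality to the exponential supermartingales of the two terms. For the first use parameters $\pm1/(4\sigma^2)$. For the second use $\mathbb Ee^{a(g_s^2-1)}\le e^{2a^2}$ for $|a|\le1/4$. With probability $1-4e^{-u}$, for all $t$, the two terms are bounded in absolute value by

$$\tfrac12\sum_{s\le t}\alpha_s^2+4\sigma^2u\qquad\text{and}\qquad C\sigma^2(\sqrt{Tu}+u).$$

Take $u=Cd\log T$ and a union bound over a $T^{-2}$-net of the sphere. The sums of matrices in (11) have norm $O(T^2)$, so passing from the net to the sphere costs $O(1)$. Since $d<T$, this proves (11).

Now use (11) twice. With $P_s=Q_s$, Lemma 4.5 bounds the middle term by $5\Lambda I$, so $\sum_tQ_tx_tx_t^\top Q_t\preceq12\Lambda I$. With $P_s=I$, the bounds $4\Lambda<\mu_i\le5\Lambda$ show that the matrices $\Omega_{t_i}$ satisfy Lemma 4.6 with $S'=S$, $\alpha=2\Lambda$ and $\beta=12\Lambda$. The frame thus has at most $12r\log(1+T)\le p$ vectors. ∎

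### B.2 Proof of Lemma 5.4

A linear policy is determined by its $\binom K2$ pairwise comparisons. Each comparison is either constant or of the form $\mathbf 1\{\langle\omega,z\rangle\ge b\}$ with $\|\omega\|=1$. If $|b|>T^2$, replace the comparison by its value at the origin. Otherwise round $\omega$ and $b$ to nets of precision $T^{-6}$.

This changes a comparison only if $\|z\|>T^2$ or $|\langle\omega,z\rangle-b|\le2T^{-4}$. The first event has probability $O(T^{-3})$, since $\mathbb E\|z\|^2\le4+2T$. The second has probability $O(T^{-4}/\sigma)=O(T^{-3})$.

The rounded policy plays the first arm that wins all its comparisons, or arm $1$ if there is none. It differs from the original with probability $O(K^2T^{-3})=O(1/T)$. There are at most $T^{CK^2m}$ rounded policies. ∎

## C Technical Lemmas

**Lemma C.1 (Elliptical potential; see Abbasi-Yadkori et al., 2011).** *If $\Gamma_0\succ0$ and $\Gamma_j=\Gamma_{j-1}+v_jv_j^\top$, then $\sum_{j\le n}v_j^\top\Gamma_j^{-1}v_j\le\log(\det\Gamma_n/\det\Gamma_0)$.*

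*Proof.* The $j$th term equals $1-\det\Gamma_{j-1}/\det\Gamma_j$, which is at most $\log(\det\Gamma_j/\det\Gamma_{j-1})$. ∎

**Lemma C.2 (Vovk, 2001; Azoury and Warmuth, 2001).** *Let $A_j=I+\sum_{i\le j}\phi_i\phi_i^\top$, $b_j=\sum_{i\le j}y_i\phi_i$, $\hat y_j=\phi_j^\top A_j^{-1}b_{j-1}$ and $\ell_j=\phi_j^\top A_j^{-1}\phi_j$. For every vector $\beta$,*

$$\sum_j(\hat y_j-y_j)^2\le\sum_j(\langle\beta,\phi_j\rangle-y_j)^2+\|\beta\|^2+\sum_jy_j^2\ell_j.$$

*Proof.* The minimal ridge loss after $j$ steps is $L_j=\sum_{i\le j}y_i^2-b_j^\top A_j^{-1}b_j$. By the Sherman–Morrison formula,

$$L_j-L_{j-1}=y_j^2-2y_j\hat y_j-y_j^2\ell_j+\frac{\hat y_j^2}{1-\ell_j}\ge(\hat y_j-y_j)^2-y_j^2\ell_j.$$

Sum over $j$. ∎

**Lemma C.3 (Beygelzimer et al., 2011).** *Suppose $N$ experts recommend distributions over $K$ arms, and rewards lie in $[0,1]$. Recommendations and rewards may depend on the past. With probability at least $1-\delta$, Exp4.P, run with an additional uniform expert, earns within $C\sqrt{KT\log(2N/\delta)}$ of the cumulative reward of the best expert.*

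**Proof of Lemma 4.4.** Drop the index $t$. Let $*$ be a best arm and put $e_a=\hat y_a-f_a$. The definition of $q$ gives $\hat y_*-\sum_aq_a\hat y_a=K/\gamma-1/(\gamma q_*)$. Hence

$$f_*-\sum_aq_af_a=\frac K\gamma-\frac1{\gamma q_*}-e_*+\sum_aq_ae_a.$$

Now use $-e_*\le1/(\gamma q_*)+\gamma q_*e_*^2/4$ and $e_a\le1/\gamma+\gamma e_a^2/4$. ∎
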